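# Summability of the Lyapunov exponents of periodic orbits of planar vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a planar vector field whose derivative is Hölder continuous with exponent $0<\rho\le1$, and let $\lambda(\gamma)$ be the time average of $\operatorname{div}G$ along a non-stationary periodic orbit $\gamma$. We prove that the sum of $|\lambda(\gamma)|^{2/\rho}$ over the periodic orbits in the unit disc is finite, and bounded in terms of the $C^{1+\rho}$ norm of $G$ on a larger disc. Nothing is assumed about the equilibria or the periods. Conversely, every sequence of non-zero numbers in $\ell^{2/\rho}$ occurs as a list of exponents. If $G$ is only $C^1$, the number of periodic orbits in a compact set with $|\lambda(\gamma)|\ge\epsilon$ is finite and locally bounded in the $C^1$ topology. The finiteness statement extends to $C^1$ irreducible cooperative and competitive systems in dimension three.

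AMS classification scheme numbers: 34C07, 34D08, 37C27, 34C12

## 1. Introduction

We study the periodic solutions of a differential equation

$$\dot x=G(x),\qquad x\in\mathbb R^2, \tag{1}$$

with local flow $\Phi=\{\Phi_t\}$. A *cycle* is a non-stationary periodic orbit. The Lyapunov exponents of a cycle $\gamma$ of period $T$ are $0$ and

$$\lambda(\gamma)=\frac1T\int_0^T\operatorname{div}G(\Phi_t(x))\,dt,\qquad x\in\gamma .$$

We call $\lambda(\gamma)$ the *exponent* of $\gamma$. The cycle is *hyperbolic* if $\lambda(\gamma)\ne0$.

Our only assumptions concern regularity. The first is always in force, and the second is used where indicated.

**Hypothesis 1.1.** *$G$ is $C^1$.*

**Hypothesis 1.2.** *$G$ is $C^{1+\rho}$, meaning that $DG$ is locally Hölder continuous with exponent $\rho\in(0,1]$.*

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_R$ for the closed disc of radius $R$ about the origin. Under hypothesis 1.2 we set

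$$\|G\|_\rho=\sup_{x\in B_2}\|DG(x)\|+\sup_{x\ne y\in B_2}\frac{\|DG(x)-DG(y)\|}{|x-y|^\rho}.$$

A smooth field can have infinitely many hyperbolic cycles in a disc. Benaïm (2000, lemma 4.5) observed that their exponents are nevertheless constrained: a dissipative $C^{1+\rho}$ field *with hyperbolic equilibria* has finitely many cycles with $\lambda(\gamma)>\epsilon$. He used this to prove convergence of certain three-dimensional cooperative stochastic algorithms, a problem later treated by other methods (Benaïm and Faure 2012). Related finiteness theorems for uniformly attracting periodic orbits, in any dimension, are due to Pliss (1972), Liao (1989) and Yang and Zhang (2014). The last of these allows equilibria that are hyperbolic or sectionally dissipative. These results do not bound the number of cycles in terms of a norm of the field.

Finiteness of *all* isolated cycles requires more structure. For polynomial fields see Ilyashenko (1991) and Écalle (1992). Recent preprints give uniform bounds for polynomial fields of a given degree (OpenAI 2026) and for generic families of smooth fields (arXiv:2612.11525). We use none of these results.

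Here we determine exactly which sequences of exponents a compactly supported planar field can have. Under hypothesis 1.2 they are the sequences in $\ell^{2/\rho}$, and the $\ell^{2/\rho}$ norm is controlled by the norm of the field (theorem 2.1 and corollary 2.4). Under hypothesis 1.1 they are the sequences tending to zero (theorem 2.3 and corollary 2.4). The difficulty is that periods are unbounded, and a cycle may spend almost all its time near saddles, nilpotent equilibria or curves of equilibria.

Section 2 contains the statements and section 3 the proofs. Section 4 returns to cooperative systems in dimension three.

## 2. Statement of the main results

### Fields with Hölder derivative

**Theorem 2.1.** *For each $0<\rho\le1$ there is a constant $C_\rho$ such that every field satisfying hypothesis 1.2 obeys*

$$\sum_{\gamma\subset B_1}|\lambda(\gamma)|^{2/\rho}\le C_\rho\,\|G\|_\rho^{2/\rho},$$

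*where the sum is over all cycles contained in $B_1$.*

For instance, the exponents of a $C^2$ field in a disc are square summable. Chebyshev's inequality gives a count.

**Corollary 2.2.** *Under hypothesis 1.2, for every $\epsilon>0$ at most $C_\rho(\|G\|_\rho/\epsilon)^{2/\rho}$ cycles in $B_1$ satisfy $|\lambda(\gamma)|\ge\epsilon$.*

### Fields with continuous derivative

**Theorem 2.3.** *Let $G$ be $C^1$ and let $R,\epsilon>0$. There exist $N<\infty$ and a neighbourhood of $G$ in $C^1(B_{2R})$ in which every field has at most $N$ cycles $\gamma\subset B_R$ with $|\lambda(\gamma)|\ge\epsilon$.*

### The possible exponents

**Corollary 2.4.** *Let $\{\lambda_n\}_{n\ge1}$ be non-zero real numbers and let $0<\rho\le1$. This sequence lists, with multiplicity, the exponents of the hyperbolic cycles of*

*(a) some compactly supported $C^{1+\rho}$ planar field if and only if $\sum_n|\lambda_n|^{2/\rho}<\infty$;*

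*(b) some compactly supported $C^1$ planar field if and only if $\lambda_n\to0$.*

**Proof.** Conjugation by a homothety preserves exponents, so necessity follows from theorems 2.1 and 2.3.

Let $J$ be the rotation by $\pi/2$. Let $\chi$ be a smooth radial function that is positive for $|x|<1$, zero elsewhere, and equal to $2$ for $|x|=\frac12$. The field
$$G_0(x)=\chi(x)\big(Jx+(|x|^2-\tfrac14)x\big)$$
has exactly one cycle, and its exponent is $1$.

Put $s_n=|\lambda_n|^{1/\rho}$ in case (a) and $s_n=2^{-n}$ in case (b). Since $\sum s_n^2<\infty$, some bounded set contains disjoint open discs of radii $s_n$: enclose them in dyadic squares and place these in decreasing order of size. Let $x_n$ be the centres, and set
$$G(x)=\sum_n\lambda_ns_n\,G_0\big((x-x_n)/s_n\big).$$
The terms vanish outside disjoint discs and tend to zero in $C^1$, so $G$ is $C^1$. Its cycles have exponents $\lambda_n$. In case (a) the derivatives of the terms have a common Hölder constant, and twice that constant works for $DG$. □

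**Conjecture 2.5.** *For a compactly supported planar field of class $C^k$ with $k>2$, the sum $\sum_\gamma|\lambda(\gamma)|^{2/(k-1)}$ is finite.*

## 3. Proof of the results

Suppose that a cycle is closely accompanied by another one. The flux of $G$ through the gap between them is periodic, and its logarithmic derivative is close to $\operatorname{div}G$. Hence the exponent is small. A cycle with a large exponent must therefore be isolated somewhere. We cover the disc by ellipses adapted to the field, show that few cycles can be isolated in each ellipse, and add up the contributions.

Measuring distances relative to the speed is an idea of Liao (1989). The covering follows the method of slowly varying metrics (Fefferman and Phong 1978, Hörmander 1983, section 1.4).

### Background and preliminary results

We use three classical facts about a planar cycle. It surrounds an equilibrium. It surrounds a zero of the divergence, by Green's formula. It meets a segment transverse to the field at most once.

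Theorems 2.1 and 2.3 will both follow from the next statement.

**Theorem 3.1.** *For each $0<\rho\le1$ there are constants $K,C$ with the following property. Let $0<\epsilon_0\le L\le H$, and suppose that for all $x,y\in\mathbb R^2$*

$$\|DG(x)\|\le L,\qquad \|DG(x)-DG(y)\|\le H|x-y|^\rho+\epsilon_0^2/L. \tag{2}$$

*Then the sum of $|\lambda(\gamma)|^{2/\rho}$ over the cycles $\gamma\subset B_1$ with $|\lambda(\gamma)|\ge K\epsilon_0$ is at most $CH^{2/\rho}$.*

Dividing $G$, $L$ and $\epsilon_0$ by $H$, we assume that $H=1$. We may also assume that $B_1$ contains a cycle. Then it contains an equilibrium, and $|G|\le2$ on $B_1$.

The letters $c,C$ denote positive constants depending only on $\rho$, which may change from line to line. The notation $f\asymp g$ means $cg\le f\le Cg$. The spectral radius is written $\operatorname{spr}$.

### Adapted charts

For $p\in\mathbb R^2$ and $\mu>0$ put $A=DG(p)$ and

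$$a=\|A\|+\mu,\qquad \ell=(\mu^2/a)^{1/\rho},\qquad |v|_{p,\mu}=\ell^{-1}\big(|v|^2+\mu^{-2}|Av|^2\big)^{1/2}.$$

Then

$$|v|\le\ell\,|v|_{p,\mu}\le(a/\mu)|v|. \tag{3}$$

The norm $|\cdot|_{p,\mu}$ decreases as $\mu$ increases, and it changes by a bounded factor when $\mu$ is doubled.

Let $\mu_p$ be the least $\mu\ge\max(\epsilon_0,\operatorname{spr}A)$ such that $|G(p)|_{p,\mu}\le\mu$. On $B_1$ we have $\mu_p\le8$. Write $a_p,\ell_p,|\cdot|_p$ for the quantities corresponding to $\mu=\mu_p$, and set
$$E(p,r)=\{x:|x-p|_p<r\}.$$
We drop the index $p$ when only one point is involved.

Since $a\epsilon_0^2/L\le\epsilon_0^2+\mu\epsilon_0\le2\mu\epsilon_0$, assumption (2) gives

$$|x-y|\le k\ell\quad\Rightarrow\quad\|DG(x)-DG(y)\|\le\Big(k^\rho+\frac{2\epsilon_0}{\mu}\Big)\frac{\mu^2}{a}. \tag{4}$$

For bounded $k$ the right-hand side is $O(\mu)$. Therefore

$$|x-p|=O(\ell_p)\quad\Rightarrow\quad|\cdot|_{x,\mu_p}\asymp|\cdot|_p. \tag{5}$$

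Let $e_1,e_2$ be an orthonormal eigenbasis of $A^TA$, with $\sigma_i=|Ae_i|$ and $\sigma_1\le\sigma_2$. From $\sigma_1\sigma_2=|\det A|\le\mu^2$ we get $\sigma_1\le\mu$ and $\sigma_1\le2\mu^2/a$. Put $m_i=\ell(1+\sigma_i^2/\mu^2)^{-1/2}$, so that
$$m_1\asymp\ell,\qquad m_2\asymp\ell\mu/a,\qquad 1\le m_1/m_2\le a/\mu.$$

The *chart at $p$* consists of the coordinates $z$ and the field $V=(P,Q)$ defined by

$$x=p+m_1z_1e_1+m_2z_2e_2,\qquad G(x)=\mu\big(m_1P(z)e_1+m_2Q(z)e_2\big).$$

In the chart, $|\cdot|_p$ is the Euclidean norm, time is multiplied by $\mu$, and exponents are divided by $\mu$.

**Lemma 3.2.** *(a) We have $|V(0)|\le1$, $\|DV(0)\|\le3$ and*
$$\|DV(z)-DV(z')\|\le|z-z'|^\rho+2\epsilon_0/\mu .$$
*If $\mu>\epsilon_0$, then $\max(|V(0)|,\operatorname{spr}DV(0))=1$.*

*(b) For bounded $z$, $\ \partial_1P=O(\mu/a)$ and $\partial_2Q=\operatorname{tr}DV(0)+O(\mu/a)$.*

*(c) There is a constant $r_0\in(0,\frac1{100}]$ such that $\mu_x\asymp\mu_p$ and $|\cdot|_x\asymp|\cdot|_p$ for all $x\in E(p,r_0)$.*

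**Proof.** The Cayley–Hamilton theorem gives $|A^2v|\le2\mu|Av|+\mu^2|v|$, whence $|Av|_p\le3\mu|v|_p$. The Hölder estimate follows from (4) and $m_1/m_2\le a/\mu$. The rest of (a) follows from the definition of $\mu_p$.

For (b), use (4) and $\sigma_1\le2\mu^2/a$ in the identities
$$\partial_1P=\mu^{-1}\langle e_1,DG(x)e_1\rangle,\qquad\partial_1P+\partial_2Q=\mu^{-1}\operatorname{div}G(x).$$

For (c), let $x$ have coordinate $z\in B_1$. By (5),
$$\operatorname{spr}DG(x)=\mu\operatorname{spr}DV(z),\qquad|G(x)|_{x,\mu}\asymp\mu|V(z)|.$$
Both are $O(\mu)$, so $\mu_x\le C\mu$. If $|z|$ and $\epsilon_0/\mu$ are below a small constant, then (a) and continuity of the spectral radius give $\max(|V(z)|,\operatorname{spr}DV(z))\ge\frac12$. This forces $\mu_x\ge c\mu$. If $\epsilon_0/\mu$ exceeds that constant, then $\mu_x\ge\epsilon_0\ge c\mu$. The comparison of norms now follows from (5). □

Some charts contain an almost pure shear, and we need to measure this. Define

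$$\omega_p(z)=|Q(z)|+|\operatorname{tr}DV(0)|+\frac\mu a+\frac{\epsilon_0}\mu,\qquad\beta_p=\max_{|z_1|\le1}\omega_p(z_1,0).$$

Then $\beta_p\le C$. By lemma 3.2(a),

$$|Q(z_1+t,0)-Q(z_1,0)-t\,\partial_1Q(z_1,0)|\le|t|\,(|t|^\rho+2\beta_p). \tag{6}$$

### The flux between neighbouring cycles

Let $\mathcal C$ be a finite family of cycles, viewed in a chart. For $z\in\gamma\in\mathcal C$, let $g=|V(z)|$. Let $d$ be the distance from $z$ to the union of the *other* cycles of $\mathcal C$, with $d=\infty$ if there are none. With $c_0=1/100$, put

$$\theta=\min(1,d/g)+\min(1,d^\rho),\qquad w=\mu m_1m_2\,g\min(d,c_0g).$$

Thus $\theta$ measures how isolated $\gamma$ is at $z$, and $w$ is a truncated flux. We write $\theta_p,w_p$, and so on, to specify the chart.

**Lemma 3.3.** *Let $x=x(t)$ be a solution of (1) lying on a cycle of $\mathcal C$.*

*(a) For almost every $t$ with $x\in E(p,r_0)$,*
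$$\Big|\frac d{dt}\log w_p-\operatorname{div}G\Big|\le C\min(\epsilon_0+\mu_p\theta_p,\ \mu_p\beta_p).$$

*(b) If $x\in E(p,r_0)\cap E(q,r_0)$, then $\theta_p\asymp\theta_q$ and*
$$|\log(w_p/w_q)|\le C\min(\theta_p,\ \beta_p+\beta_q).$$

**Proof.** *The bounds involving $\theta$.* We work in the chart at $p$, with its own time. The function $\log w$ is Lipschitz along the cycle. With $e=V(z)/g$ we have
$$\dot g/g=\langle e,DV(z)e\rangle.$$
Almost everywhere on $\{d\ge c_0g\}$, the derivative of $\log w$ equals $2\dot g/g=O(1)$, while $\theta\ge c_0$. So the bound holds there.

Suppose $d<c_0g$. Let $y$ be a nearest point on another cycle and put $n=(z-y)/d$. Then $n\perp V(y)$. At time $s$ later, the distance $d$ is at most $|\Phi_s(z)-\Phi_s(y)|$, with equality for $s=0$. Hence, wherever $d$ is differentiable,

$$\frac{\dot d}d=\frac{\langle n,V(z)-V(y)\rangle}d=\int_0^1\langle n,DV(y+s(z-y))n\rangle\,ds. \tag{7}$$

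This equals $\langle n,DV(z)n\rangle+O(d^\rho+\epsilon_0/\mu)$. Moreover
$$|\langle n,e\rangle|=|\langle n,V(z)-V(y)\rangle|/g\le Cd/g.$$
Consequently $\dot g/g+\dot d/d=\operatorname{div}V+O(\theta+\epsilon_0/\mu)$. Returning to the original time gives the first bound in (a).

In (b), lemma 3.2(c) shows that $\mu,d,g,\theta,w$ have comparable values in the two charts. We may therefore assume that $u=d_p/g_p$ is small, so that neither truncation is in effect.

Let $y$ be a nearest point for $|\cdot|_p$, now in the original coordinates. Let $y+tG(x)$ be the point of the line $y+\mathbb RG(x)$ nearest to $x$ for $|\cdot|_q$, and let $d'$ be its distance to $x$ in that norm. Computing the area of a parallelogram in both charts gives
$$w_q\,d'/d_q=|\det(G(x),y-x)|\le w_p.$$
Also $|t|\,|G(x)|_q\le|x-y|_q$, so $\mu_p|t|\le Cu$. During this time the orbit of $y$ stays within distance $Cd_p$ of $x$ for $|\cdot|_p$. Hence
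$$|\Phi_t(y)-y-tG(x)|_p\le Cu\,d_p .$$
It follows that $d_q\le d'+Cud_p$, and so $w_q\le(1+Cu)w_p$. Exchanging $p$ and $q$ gives the first bound in (b).

*The bounds involving $\beta$.* These follow from the previous ones unless $\beta_p$, and in (b) also $\beta_q$, is below a small constant. So let $\beta=\beta_p$ be small.

By lemma 3.2(b), the functions $\partial_1P$, $\partial_2Q$ and $Q$ are $O(\beta)$ on $B_1$. By (6) with $t=\sqrt\beta$, the number $\partial_1Q(0)$ is small as well. Thus $\operatorname{spr}DV(0)<1$, and lemma 3.2(a) gives $|V(0)|=1$. On $B_{1/20}$ we therefore have $|P|\ge\frac12$, and the orbits are graphs of slope $O(\beta)$.

The vector $e$ is then horizontal up to $O(\beta)$. When $d<c_0g$, the vector $n$ is vertical up to $O(\beta)$. So $\dot g/g$, the quantity (7) and $\operatorname{div}V$ are all $O(\beta)$. This completes (a).

Let $h$ be the distance from $z$ to the other cycles along the vertical line of the chart. Let $d_E$ be the Euclidean distance from $x$ to them in the original plane. Then $d\le d_E/m_2\le h$. If $d<c_0g$, following the orbit of a nearest point gives $h\le(1+C\beta)d$. Furthermore,
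$$|G(x)|=(1+O(\beta))\,\mu m_1g,\qquad\mu m_1/m_2=(1+O(\beta))\|DG(x)\|.$$
Therefore
$$w_p=(1+O(\beta_p))\;|G(x)|\min\Big(d_E,\ \frac{c_0|G(x)|}{\|DG(x)\|}\Big).$$
Apart from its first factor, the right-hand side does not depend on $p$. This completes (b). □

### Isolated cycles in one chart

**Proposition 3.4.** *There are positive constants $r\le r_0/2$, $\eta_1\le\frac12$, $K_1$ and $C$ with the following property. Let $0<\eta\le\eta_1$, and let $V$ be a $C^1$ planar field satisfying*
$$\max(|V(0)|,\operatorname{spr}DV(0))=1,\quad\|DV(0)\|\le3,\quad\|DV(z)-DV(z')\|\le|z-z'|^\rho+2\eta.$$
*Let $\mathcal C$ be a finite family of cycles of $V$ with $|\lambda|\ge K_1\eta$. Then all but at most $C\eta^{-1/\rho}\log(1/\eta)$ of them satisfy*

$$\int_{\gamma\cap B_{2r}}\theta\,dt\le C\eta\int_{\gamma\cap B_{r_0}}dt, \tag{8}$$

*where the integrals are taken over one period.*

**Proof.** To *discard* a cycle means to count it among the exceptions. The distance $d$ always refers to the whole family $\mathcal C$. Put $\delta=\eta^{1/\rho}\le\eta$.

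The pair $(V(0),DV(0))$ ranges over a compact set. It is therefore enough to treat pairs close to a given pair $(v_0,A_0)$, with constants depending on that pair. We may reverse time and make a fixed linear change of coordinates, since this alters $\theta$ and the Hölder estimate by bounded factors only.

Fix $\sigma\in(0,\frac1{100}]$, small in terms of $(v_0,A_0)$. Choose $b>0$ small, and then $\eta_1$ and the neighbourhood of $(v_0,A_0)$, so that in the new coordinates
$$\|DV-A_0\|\le\sigma\ \text{ on }B_{20b},\qquad|V(0)-v_0|\le\sigma b,\qquad\delta\le b/100,$$
and $B_{20b}$ lies in the old disc $B_{r_0}$. Call $B_{b/100}$ the *core*, and choose $r$ so that the core contains the old disc $B_{2r}$.

*A packing estimate.* Let $0<\kappa\le1$ and $s>0$. Suppose that each of $N$ cycles has a point $z$ in the core with $s\le g\le2s$ and $d\ge\kappa s$. Then

$$N\le\frac{C}{\kappa s^2}\,Leb\{y\in B_b:|V(y)|\le Cs\}. \tag{9}$$

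To see this, consider the tubes $\{\Phi_t(y):0\le t\le c,\ |y-z|<c\kappa s\}$ with $c$ small. They lie in the set on the right of (9), and each has area at least a constant times $\kappa s^2$. They are disjoint: if two of them met, the second cycle would pass within $3c\kappa s$ of the point chosen on the first.

Either $v_0\neq0$ or $A_0\ne0$, so $Leb\{y\in B_b:|V(y)|\le s\}\le Cs$ for all $s$. Discard every cycle having a point in the core with $d\ge\delta$. By (9) with $\kappa=\delta/s$, each dyadic range of $g\ge\delta$ accounts for at most $C/\delta$ of them. So does the range $g\le\delta$, by disjointness of the discs of radius $\delta/2$ about the chosen points. We have thus discarded at most $C\delta^{-1}\log(1/\delta)$ cycles.

The remaining cycles satisfy $d^\rho\le\eta$ in the core. It remains to control
$$u=\min(1,d/g).$$
If $v_0\ne0$, then $g\ge c$ in the core, so $u\le C\eta$ and we are done. Assume $v_0=0$. Then $\operatorname{spr}A_0=1$, and there are three cases.

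*Case 1: the real parts of the eigenvalues of $A_0$ are non-zero and have the same sign.* We may assume that $\langle v,DV\,v\rangle\le-c|v|^2$ on $B_b$. Then $B_b$ is positively invariant, and $|V|$ decreases strictly along non-stationary orbits in it. No cycle meets the core.

*Case 2: the eigenvalues are $\pm i$.* We may take $A_0=J$. Then $V$ has a zero $z_*$ with $|z_*|\le2\sigma b$, and
$$|V(z)-J(z-z_*)|\le\sigma|z-z_*|\quad\text{on }B_{20b}.$$
The rays from $z_*$ are transverse to $V$ there. A cycle that comes within $\delta$ of $z_*$ therefore closes after one turn, and stays within $2\delta$ of $z_*$. It surrounds a zero of $\operatorname{div}V$, so $|\lambda|\le C\eta$. This is excluded if $K_1$ is large.

Hence $g\ge c\delta$ at all points of our cycles in the core. The measure in (9) is now $O(s^2)$. Taking $\kappa=\eta$, we get $u\le\eta$ in the core after discarding $C\eta^{-1}\log(1/\delta)$ more cycles.

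*Case 3: the eigenvalues are real and their product is at most $0$.* We may take $A_0=\operatorname{diag}(\nu,-1)$ with $0\le\nu\le1$. Write $V=(P,Q)$. All arcs considered below lie in $B_{20b}$.

The velocity along an orbit, and the difference of two solutions, both solve equations $\dot v=B(t)v$ with $\|B-A_0\|\le\sigma$. Their slope $m=v_2/v_1$ satisfies
$$|\dot m+(1+\nu)m|\le\sigma(1+|m|)^2.$$
In particular,

$$|m|\ \text{ is strictly decreasing while }\ 1\le|m|\le3. \tag{10}$$

Call a non-stationary point *vertical* if $|P|<|Q|$, *horizontal* if $|Q|<|P|$, and a *corner* if $|P|=|Q|$. By (10), an arc has at most one corner. It is vertical before the corner and horizontal after it. We record three facts.

(i) Where $|Q|\le|P|$ we have $\dot P/P\ge-2\sigma$. Where $|P|\le|Q|$ we have $\dot Q/Q\le-1+2\sigma$.

(ii) Let $z(t)$ move along an arc on which $|Q|\le|P|$. Let $z_2=f(z_1)$ be another such arc, and put $h=z_2(t)-f(z_1(t))$. Since $Q-f'P$ vanishes on the second arc,
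$$\dot h=[Q(z)-Q(z_1,f(z_1))]-f'(z_1)[P(z)-P(z_1,f(z_1))].$$
Thus $\dot h/h\le-1+2\sigma$, and by (i) the ratio $|h/P|$ decays at least like $e^{-t/2}$. Similarly, the horizontal gap $k$ between two arcs on which $|P|\le|Q|$ satisfies $\dot k/k\ge-2\sigma$. So $|k/Q|$ decays at least at the same rate in backward time.

(iii) Let $z\ne z'$ be non-stationary points on a vertical line, with $|Q|\le|P|$ at both. Then
$$(1-\sigma)|z-z'|\le|Q(z)|+|Q(z')|\le2|P(z)|+\sigma|z-z'|,$$
so $|z-z'|\le3|P(z)|$. Hence $P$ has no zero between $z$ and $z'$. The segment joining them is transverse, and they cannot lie on the same cycle.

Let $S=[-b,b]\times[-2b,2b]$. No cycle stays in $B_{20b}$, since one coordinate would eventually be strictly monotone. A *passage* is a maximal arc of a cycle of $\mathcal C$ that lies in $S$ and meets the core.

In the core $|V|\le3b/100$. By (i), a cycle through a vertical point of the core subsequently reaches a corner with $|z_1|,|z_2|\le7b/100$. Thus every passage has a horizontal part that comes this close to the origin, and ends on one of the sides $z_1=\pm b$. In particular there are finitely many passages.

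It suffices to prove that, with at most $C\delta^{-1}\log(1/\eta)$ exceptions, a passage of duration $T$ satisfies

$$\int u\,dt\le C\eta T. \tag{11}$$

We then discard the cycles carrying the exceptional passages. By reflection in the axes, we need only consider passages with $P>0$ on the horizontal part and $Q<0$ on the vertical part.

*Passages without a corner.* These are graphs over $[-b,b]$. Let $P_0$ be the least value of $P$ at their initial points. By (iii), the initial points belong to different cycles and lie in a vertical interval of length $6P_0$. All but $6/\eta+1$ of them are within $\eta P_0$ of another one. For those passages, (ii) gives $u\le\eta$ throughout.

*Passages with a corner.* The corners lie on the curve $\Sigma=\{P+Q=0\}$, which over $[-b,b]$ is a graph with slope at most $2$ in absolute value. List the corners as $\zeta_1,\dots,\zeta_n$, with abscissae $\xi_1<\dots<\xi_n\le7b/100$. Let $T_j$ be the time from $\zeta_j$ to the side $z_1=b$. Then $T_j\ge c$, and $T_j$ is at most the duration of the passage. For $j\ge2$ put
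$$\Delta_j=\xi_j-\xi_{j-1},\qquad P_j=P(\zeta_j),\qquad u_j=\Delta_j/P_j.$$
We claim that

$$\int_{\text{passage }j}u\,dt\le C\log(1+u_j), \tag{12}$$

$$T_{j-1}\ge T_j+c\log(1+u_j), \tag{13}$$

$$\Delta_j\le\delta\quad\Rightarrow\quad\log(1+u_j)\le C\log(1/\eta)+C\eta T_j. \tag{14}$$

*Proof of (12).* The forward orbit of $\zeta_{j-1}$ crosses the vertical line through $\zeta_j$ at a horizontal point, at distance at most $3\Delta_j$ from $\zeta_j$. By (iii), the two corners belong to different cycles. By (ii), $u\le3u_je^{-t/2}$ at time $t\in[0,T_j]$ after $\zeta_j$.

In backward time, both orbits rise to the height $2b$ as graphs over the $z_2$-axis with slope at most $1$. On the orbit of $\zeta_j$ we have $|Q|\ge P_je^{t/2}$ after backward time $t$. The heights of the two corners differ by at most $2\Delta_j$. So this orbit reaches the greater of the two heights after a time $t_*\le2\log(1+u_j)$. The horizontal gap is then at most $3\Delta_j$, and (ii) gives $u\le3u_je^{-(t-t_*)/2}$ for the rest of the passage.

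Since $u\le1$ and
$$\int_0^\infty\min(1,3u_je^{-t/2})\,dt\le C\log(1+u_j),$$
we obtain (12).

*Proof of (13).* Put $s=\frac12\log(1+u_j/4)$. As $\|DV\|\le2$, for $0\le t\le s$ we have
$$|\Phi_{-t}(\zeta_j)-\zeta_j|\le P_j(e^{2s}-1)=\Delta_j/4.$$
This arc therefore stays to the left of the line $z_1=b$. Moreover, the vector $\Phi_{-s}(\zeta_j)-\zeta_{j-1}$ lies in the cone $\{v_1>0,\ |v_2|\le3v_1\}$.

By (10), the difference of the two solutions starting at these points remains in the cone. So the solution starting at $\Phi_{-s}(\zeta_j)$ reaches $z_1=b$ first. This means $T_j+s\le T_{j-1}$, which implies (13).

*Proof of (14).* The matrix $DV(\zeta_j)$ has real eigenvalues $\nu'$ near $\nu$ and $\nu''$ near $-1$, with eigenvectors near the axes. Within distance $3\delta$ of $\zeta_j$ we have $DV=DV(\zeta_j)+O(\eta)$. There the derivative of $P$ along $\Sigma$, with respect to $z_1$, equals
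$$\frac{\det DV}{\partial_2P+\partial_2Q}=\frac{\nu'\nu''+O(\eta)}{\partial_2P+\partial_2Q}.$$
If $\nu'\ge C_1\eta$, for a large enough constant $C_1$, this derivative is at least $\eta$ on $[\xi_{j-1},\xi_j]$. Since $P(\zeta_{j-1})>0$, we get $u_j\le1/\eta$.

If $\nu'<C_1\eta$, use the norm for which the unit eigenvectors are orthonormal. In this norm the speed grows at rate at most $C\eta$ while the orbit stays within $\delta$ of $\zeta_j$. The orbit leaves that disc before time $T_j$. Hence
$$\Delta_j\le\delta\le CP_j\,\eta^{-1}e^{C\eta T_j}.$$
In both cases (14) follows.

*Conclusion of case 3.* Declare the following indices exceptional:

- the index $j=1$;
- those with $\Delta_j>\delta$, of which there are at most $2b/\delta$;
- those with $T_j\le\eta^{-2}$ and $\log(1+u_j)>\eta T_j$.

By (13) the sequence $T_j$ decreases, and $T_{j-1}\ge(1+c\eta)T_j$ at each index of the third kind. As $c\le T_j\le\eta^{-2}$ for those indices, there are at most $C\eta^{-1}\log(1/\eta)$ of them.

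For every other index, $\log(1+u_j)\le C\eta T_j$. This holds by definition if $T_j\le\eta^{-2}$, and by (14) otherwise. Then (12) gives (11). □

### The covering

Fix $r$ as in proposition 3.4. Put $\alpha_0=1/(1+\rho)$, and fix $\alpha$ with $\alpha_0<\alpha<1/\rho$.

**Proposition 3.5.** *There is a finite set $X\subset B_1$ such that the ellipses $E(p,r)$, $p\in X$, cover $B_1$, no point lies in more than $C$ of the ellipses $E(p,r_0)$, and*

$$\sum_{p\in X}\mu_p^{2/\rho}\beta_p^\alpha\le C. \tag{15}$$

**Proof.** Let $r'>0$ be a small constant. Take a maximal set $X\subset B_1$ for which the ellipses $E(p,r')$ are disjoint. It is finite because $\mu_p\ge\epsilon_0$.

For each $x\in B_1$, the ellipse $E(x,r')$ meets some $E(p,r')$. Lemma 3.2(c) then gives $|x-p|_p\le Cr'<r$. If $x\in E(p,r_0)$, then $E(p,r')$ lies in $E(x,C)$ and occupies a fixed proportion of its area. This bounds the overlap.

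We turn to (15). If $\mu_p\ge a_p/100$, then $\mu_p^{2/\rho}$ is comparable to the area of $E(p,r')$. These ellipses are disjoint and lie in a bounded set, so such points contribute at most $C$.

For the other points put $s_p=(a_p/100)^{1/\rho}\le1$. The disc of radius $s_p$ about $p$ contains $E(p,2)$. By Vitali's covering lemma, we can select disjoint discs among these so that every disc of the family lies in the triple of a selected one. The squares of the selected radii have bounded sum.

Fix one such triple $D$. Let $a$ and $s$ be the values of $a_p$ and $s_p$ at its centre, and let $X_D$ be the set of points whose discs it contains. On $D$, the matrix $DG$ differs by at most $a/25$ from its value at the centre. Hence $a_p\asymp a$ on $X_D$, and there are unit vectors $v,v'$ with

$$\langle v',DG\,v\rangle\ge a/2\quad\text{on }D. \tag{16}$$

Since $\mu_p^{2/\rho}=\ell_pa_p^{1/\rho}\asymp\ell_ps$, it suffices to prove

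$$\sum_{p\in X_D}\ell_p\beta_p^\alpha\le Cs. \tag{17}$$

Let $\Lambda$ be a line parallel to $v$. Suppose that $p,q\in X_D$ satisfy $\mu_q\le\mu_p$, and let $y\in\Lambda\cap E(p,2)$ and $y'\in\Lambda\cap E(q,2)$. By (3), both $|G(y)|$ and $|G(y')|$ are $O(\mu_p\ell_p)$. So (16) gives
$$|y-y'|\le C\mu_p\ell_p/a.$$
Let $z,z'$ be the coordinates of $y,y'$ in the chart at $p$. Then $z_1-z_1'=O(\mu_p/a)$ and $z_2-z_2'=O(1)$.

Also $|p-q|=O(\ell_p)$. By (5), $|\cdot|_p\asymp|\cdot|_{q,\mu_p}\le|\cdot|_q$. Together with (4), this gives in the chart at $p$
$$|V(z')|\le C\mu_q/\mu_p,\qquad|\operatorname{tr}DV(0)|\le2\mu_q/\mu_p+C\mu_p/a.$$
We pass from $Q(z')$ to $Q(z)$ by lemma 3.2(b), and recall that $\epsilon_0\le\mu_q$. The result is

$$\omega_p(z)\le C\Big(\frac{\mu_p}a+\frac{\mu_q}{\mu_p}\Big). \tag{18}$$

If in addition $\mu_q\ge\mu_p/2$, then $E(q,r')$ lies in $E(p,C)$ and occupies a fixed proportion of its area. So each dyadic range of $\mu_p$ contains at most $C$ points $p\in X_D$ for which $E(p,2)$ meets $\Lambda$.

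Among all points of $X_D$ with this property, take $q$ with $\mu_q$ minimal. Summing two geometric series in (18) gives

$$\sum_{p\in X_D}\ \sup_{\Lambda\cap E(p,2)}\omega_p^{\,\alpha-\alpha_0}\le C, \tag{19}$$

where an empty supremum is $0$.

Now fix $p\in X_D$, and apply (6) at a point where the maximum defining $\beta_p$ is attained. Choose the sign of $t$ so that the linear term does not decrease $|Q|$. We find that $\omega_p\ge\beta_p/2$ on a horizontal segment of length $c\beta_p^{\alpha_0}$ in the chart, contained in $E(p,2)$.

In the original plane this segment has direction $e_1$ and length at least $c\ell_p\beta_p^{\alpha_0}$. Its angle with $v$ is bounded below, because $|DG(p)e_1|\le\mu_p\le a/50$ while $|DG(p)v|\ge a/2$. Integrating (19) over the lines parallel to $v$ that meet $D$ yields (17). □

### Proof of theorem 3.1

Let $\epsilon\ge\epsilon_0$, and let $\mathcal C$ be a finite family of cycles in $B_1$ with $|\lambda|\ge K\epsilon$. The constant $K\ge K_1$ is chosen below.

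Call $p\in X$ *active* if $\epsilon\le\eta_1\mu_p\min(1,\beta_p)$. If $p$ is not active, then $\mu_p\beta_p\le C\epsilon$. If $p$ is active, proposition 3.4 applies in the chart at $p$ with $\eta=\epsilon/\mu_p$.

In each chart take a fixed smooth bump function equal to $1$ on $E(p,r)$ and compactly supported in $E(p,2r)$. Normalizing these functions gives a partition of unity $\{\chi_p\}_{p\in X}$ on $B_1$. By bounded overlap and lemma 3.2, $|\dot\chi_p|\le C\mu_p$ along solutions of (1) in $B_1$.

Let $\gamma\in\mathcal C$ have period $T$, and define along it the periodic Lipschitz function
$$W=\sum_p\chi_p\log w_p .$$
Since $\sum\dot\chi_p=0$, for any $q\in X$ with $x(t)\in E(q,2r)$ we have almost everywhere
$$\dot W-\operatorname{div}G=\sum_p\chi_p\Big(\frac d{dt}\log w_p-\operatorname{div}G\Big)+\sum_p\dot\chi_p\log\frac{w_p}{w_q}.$$
If $q$ can be chosen active, lemma 3.3 bounds this in absolute value by $C(\epsilon+\mu_q\theta_q)$. Otherwise all the points involved are inactive, and the same lemma gives the bound $C\epsilon$. Integrating over a period,

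$$|\lambda(\gamma)|\,T\le C\epsilon T+C\sum_{p\text{ active}}\mu_p\int_{\gamma\cap E(p,2r)}\theta_p\,dt .$$

Suppose that $\gamma$ satisfies (8) in every active chart. Then the last sum is at most
$$C\epsilon\sum_{p\in X}\int_{\gamma\cap E(p,r_0)}dt\le C\epsilon T.$$
Thus $|\lambda(\gamma)|\le C\epsilon$, with $C$ independent of $K$. Choose $K$ larger than this constant. Then every cycle of $\mathcal C$ is exceptional in some active chart.

Let $N(\epsilon)$ be the number of cycles in $B_1$ with $|\lambda|\ge K\epsilon$. The family $\mathcal C$ was arbitrary, and $2/\rho-\alpha>1/\rho$. So proposition 3.4 gives
$$N(\epsilon)\le C\sum_{p:\ \epsilon\le\mu_p\beta_p}(\mu_p/\epsilon)^{2/\rho-\alpha}.$$
Finally, put $\epsilon_k=2^k\epsilon_0$ for $k\ge0$. By proposition 3.5,
$$\begin{aligned}\sum_{\gamma\subset B_1,\ |\lambda(\gamma)|\ge K\epsilon_0}|\lambda(\gamma)|^{2/\rho}&\le C\sum_k\epsilon_k^{2/\rho}N(\epsilon_k)\\&\le C\sum_{p\in X}\mu_p^{2/\rho-\alpha}\sum_{k:\ \epsilon_k\le\mu_p\beta_p}\epsilon_k^\alpha\\&\le C\sum_{p\in X}\mu_p^{2/\rho}\beta_p^\alpha\le C.\qquad\square\end{aligned}$$

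### Proof of theorems 2.1 and 2.3

Fix a smooth function $\phi$ equal to $1$ near $B_1$ and supported in the interior of $B_2$. Replacing $G$ by $\phi G$ changes neither the cycles in $B_1$ nor their exponents.

For theorem 2.1 we may assume that $G$ has a zero in $B_1$, so that $|G|\le3\|G\|_\rho$ on $B_2$. Then $\phi G$ satisfies (2) with $L=H=C\|G\|_\rho$ and any $\epsilon_0\in(0,L]$. Apply theorem 3.1 and let $\epsilon_0\to0$.

For theorem 2.3, reduce to $R=1$ by a homothety and take $\rho=1$. Put
$$L=1+\sup\|D(\phi G)\|,\qquad\epsilon_0=\min(1,\epsilon/K).$$
Since $D(\phi G)$ is bounded and uniformly continuous, there is $H\ge L$ such that
$$\|D(\phi G)(x)-D(\phi G)(y)\|\le H|x-y|+\frac{\epsilon_0^2}{3L}\qquad\text{for all }x,y.$$
If $\tilde G$ is close enough to $G$ in $C^1(B_2)$, then $\|D(\phi\tilde G)-D(\phi G)\|\le\epsilon_0^2/(3L)$. So $\phi\tilde G$ satisfies (2). By theorem 3.1, $\tilde G$ has at most $C(H/\epsilon)^2$ cycles in $B_1$ with $|\lambda|\ge\epsilon$. □

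## 4. Special systems

A $C^1$ field $F$ on $\mathbb R^3$ is *cooperative and irreducible* if each matrix $DF(x)$ is irreducible with non-negative off-diagonal entries. It is *competitive and irreducible* if $-F$ has this property. A cycle has a zero Lyapunov exponent in the direction of the flow. We call it *$\epsilon$-hyperbolic* if its other exponents have absolute value at least $\epsilon$.

**Theorem 4.1.** *Let $F$ be a $C^1$ irreducible cooperative or competitive field on $\mathbb R^3$. For every $\epsilon>0$, each compact set contains only finitely many $\epsilon$-hyperbolic cycles.*

**Proof.** After reversing time if necessary, $F$ is cooperative. We write $x>y$ if $x-y$ is non-zero with non-negative entries, and $x\gg y$ if all its entries are positive. A set is *unordered* if it contains no pair $x>y$.

We use the following results (Hirsch 1985, Smith 1995):

- if $x>y$, then $\Phi_t(x)\gg\Phi_t(y)$ for $t>0$;
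- every cycle is unordered;
- if $x>y$ have bounded forward orbits, then either $\omega(x)>\omega(y)$ pointwise, or these limit sets coincide and consist of equilibria.

Thus two distinct cycles either are ordered as sets or have an unordered union.

Suppose that a compact set contains infinitely many distinct $\epsilon$-hyperbolic cycles $\gamma_n$. By Ramsey's theorem we may assume that the sequence is monotone, or that its union is unordered.

*The monotone case.* Say $\gamma_n>\gamma_{n+1}$ for all $n$; the increasing case is symmetric. Points $x_n\in\gamma_n$ decrease to a limit $e$, and $\gamma_n$ lies between $x_{n+1}$ and $x_{n-1}$. So the cycles shrink to $e$, which is an equilibrium, and $\gamma_n>e$.

Let $\nu$ be the Perron–Frobenius eigenvalue of $DF(e)$, with left eigenvector $l\gg0$. On $\gamma_n$,
$$\frac d{dt}\log\langle l,x-e\rangle=\nu+o(1)\qquad(n\to\infty).$$
Periodicity forces $\nu=0$. The other two eigenvalues then have negative real parts. All cycles near $e$ must therefore lie on a one-dimensional local centre manifold, which is impossible.

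*The unordered case.* The closure $Y$ of $\bigcup\gamma_n$ is compact and invariant, and contains no pair $x\gg y$. By strong monotonicity it is unordered.

By exponential separation (Ruelle 1979, Poláčik and Tereščák 1993), there is a continuous $D\Phi_t$-invariant field of planes $E_x$, $x\in Y$, with two properties. No vector $v>0$ belongs to $E_x$. If $v\notin E_x$, then $\pm D\Phi_t(x)v\gg0$ for one choice of sign and all large $t$.

Let $x_k\ne y_k$ be points of $Y$ tending to $x$, with $(x_k-y_k)/|x_k-y_k|\to v$. Then $v\in E_x$, since otherwise $\Phi_t(x_k)$ and $\Phi_t(y_k)$ would be ordered for some $t$ and large $k$.

Let $\mathbf 1=(1,1,1)$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Being unordered, $Y$ is the graph of a Lipschitz function $f$ on $\Pi(Y)$. The planes $E_x$ are graphs of linear forms $l_z$, which depend continuously on $z=\Pi x$. By the preceding paragraph and compactness,
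$$f(z')-f(z)-l_z(z'-z)=o(|z'-z|)$$
uniformly on $\Pi(Y)$. This is the hypothesis of Whitney's extension theorem (Whitney 1934). Hence $f$ extends to a $C^1$ function on $\mathbf 1^\perp$ with $Df(z)=l_z$ on $\Pi(Y)$.

The planar field $G(z)=\Pi F(z+f(z)\mathbf 1)$ is $C^1$, and the curves $\Pi(\gamma_n)$ are distinct cycles of $G$. For $x\in Y$,
$$DG(\Pi x)=\Pi\,DF(x)\,(\Pi|E_x)^{-1}.$$
So $\Pi$ conjugates the linearized flow on the planes $E_x$ to the linearized flow of $G$. Since $F(x)\in E_x$ along $\gamma_n$, the number $\lambda(\Pi(\gamma_n))$ is one of the two non-trivial exponents of $\gamma_n$. Its absolute value is at least $\epsilon$ for every $n$, which contradicts theorem 2.3. □

**Remark 4.2.** Theorem 4.1 fails for general fields on $\mathbb R^3$, since a suspended horseshoe contains infinitely many $\epsilon$-hyperbolic cycles for some $\epsilon>0$. It also fails for cooperative irreducible fields on $\mathbb R^4$, by the construction of Smale (1976). Take a compactly supported field $Z$ with a horseshoe on the hyperplane $\mathbf 1^\perp\subset\mathbb R^4$, and put $F(x)=Z(\Pi x)+k\langle\mathbf 1,x\rangle\mathbf 1$ with $k$ large.
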